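# Error-Count Bounds for the Naïve Bayes Classifier with k-wise Independent Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the points of $\{0,1\}^n$ at which Naïve Bayes (NB), built from the true priors and marginals, chooses a class that is not Bayes-optimal. For two classes and features that are $k$-wise independent given the class, $1\le k<n$, the largest possible count is exactly $2^n-\sum_{i=0}^{k-1}\binom{n-1}{\lfloor i/2\rfloor}$. For three classes NB can be wrong at all $2^n$ points, even when the features are fully independent in two classes and $k$-wise independent in the third, for any $k\le n/164$. For large $n$ the constant $1/164$ cannot be raised above $2/3$.

**Keywords**

Naïve Bayes classifier; Dependency between features; $k$-wise independence; Rao's bound; Intersections of halfspaces

## I. Introduction

The Naïve Bayes classifier (NB) replaces the joint distribution of the features within each class by the product of its marginals. Let $\mathbf x\in\{0,1\}^n$ be a vector of binary features. Let classes $\omega_1,\dots,\omega_c$ have priors $\pi_j$ and probability mass functions (pmfs) $p_j(\mathbf x)$. The Bayes classifier maximises $\pi_jp_j(\mathbf x)$ over $j$, whereas NB maximises $\pi_j\hat p_j(\mathbf x)$, where

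$$\hat p_j(\mathbf x)=\prod_{i=1}^nP(x_i\mid\omega_j).\tag{1}$$

Following Kuncheva and Hoare [8], we say that NB *misclassifies* $\mathbf x$ if the class it chooses does not maximise $\pi_jp_j(\mathbf x)$. Throughout, all probabilities are positive, NB uses the true priors and marginals, and it breaks ties in favour of the smallest class index.

Dependency makes (1) inexact, but need not change the decisions. Four earlier results describe when it does and at what cost.

- NB can be optimal far from independence [4], in particular when the dependencies of the classes cancel [15].
- For two features and two equiprobable classes, equal covariances make NB optimal. This fails for three features [7].
- The loss of accuracy can be bounded through the discrepancy between the true and the approximating pmfs [5].
- Take two features and two equiprobable classes, with independence in one class. Then NB misclassifies at most 3 of the 4 points, so its excess error is at most $3/2$ times the absolute covariance in the other class [8].

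We ask how far the last result extends. To grade the dependency among many features, we assume that any $k$ of them are independent given the class. The case $k=1$ imposes no restriction. The case $k=2$ says that all the pairwise $Q$ statistics used in [8] are zero.

For two classes we obtain the exact answer for all $1\le k<n$. The number of points at which NB must be right is

$$1,\quad 2,\quad n+1,\quad 2n,\quad\dots\qquad\text{for }k=1,2,3,4,\dots$$

These are the numbers in Rao's lower bound on the size of a binary orthogonal array of strength $k-1$ [11]. The guarantee adapts an argument of Aspnes, Beigel, Furst and Rudich [1], whose results on the parity function correspond to $k=n-1$. We attain it for every $k$, with one class fully independent.

For three classes the guarantee disappears. NB can be wrong everywhere although it models two classes exactly and the features of the third are $k$-wise independent, provided that $n\ge164k$. The closest earlier work is Sherstov's theorem that a polynomial may need degree $\Omega(n)$ to agree *strictly* in sign with an intersection of two halfspaces [13]. We strengthen that theorem by allowing the polynomial to vanish anywhere, as long as it does not vanish everywhere.

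Section II treats two classes. Section III contains the three-class construction and upper bounds for any number of classes when only one class is dependent. Section IV concludes.

## II. The number of misclassified points for two classes

### A. Dependencies between features

Write $|\mathbf x|=x_1+\dots+x_n$ and $\chi(\mathbf x)=(-1)^{|\mathbf x|}$. Call a function $\rho$ on the cube $\{0,1\}^n$ *$k$-orthogonal* if

$$\sum_{\mathbf x}\rho(\mathbf x)g(\mathbf x)=0\quad\text{for every polynomial }g\text{ of degree at most }k.\tag{2}$$

A monomial of degree less than $n$ misses a variable, so $\chi$ is $(n-1)$-orthogonal. Hence $\chi$ times a polynomial of degree at most $n-k-1$ is $k$-orthogonal.

Taking monomials in (2) shows that the features are $k$-wise independent for $\omega_j$ if and only if $p_j-\hat p_j$ is $k$-orthogonal. When this holds for $\omega_1$ and $\omega_2$, the *residual*

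$$r=\pi_1(p_1-\hat p_1)-\pi_2(p_2-\hat p_2)\tag{3}$$

is $k$-orthogonal too.

### B. Bayes and Naïve Bayes decisions

If NB chooses $\omega_i$ at $\mathbf x$, its *loss* there is $\max_j\pi_jp_j(\mathbf x)-\pi_ip_i(\mathbf x)$. The losses sum to $\Delta E$, the NB error minus the Bayes error. Put $f(\mathbf x)=1$ where NB chooses $\omega_1$, and $f(\mathbf x)=-1$ elsewhere.

The next two lemmas turn the counting problem into a question about signs. They allow $c>2$ for use in Section III.

**Lemma 1.** Suppose that $c=2$, or that the features are independent for each of $\omega_2,\dots,\omega_c$. There are affine functions $L_2,\dots,L_c$, with no zeros on the cube, such that $f=1$ exactly where all of them are positive. At every misclassified point, $fr<0$ and the loss is at most $|r|$.

**Proof.** By (1), the functions $\log(\pi_1\hat p_1/\pi_j\hat p_j)$ are affine. NB chooses $\omega_1$ exactly when all are nonnegative. Adding a small positive constant to each gives the $L_j$.

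At a misclassified point, either NB or the Bayes classifier chooses $\omega_1$. This is clear for $c=2$. For $c>2$ it holds because NB ranks $\omega_2,\dots,\omega_c$ correctly. Let $\omega_j$ be the other chosen class. Then

$$f\cdot(\pi_1p_1-\pi_jp_j)=f\cdot(\pi_1\hat p_1-\pi_j\hat p_j)+fr .$$

The left-hand side is minus the loss, and the first term on the right is nonnegative. ∎

**Lemma 2.** Let $L_2,\dots,L_c$ be affine functions with no zeros on the cube and with mean zero under a positive product pmf $p_0$. Let $\rho$ be $k$-orthogonal, $k\ge1$, with no zeros. Fix $\epsilon>0$ with $p_0+\epsilon\rho>0$. Take equal priors and

$$p_1=p_0+\epsilon\rho,\qquad p_j=p_0e^{-\tau L_j}/Z_j\quad(j\ge2),\tag{4}$$

where $Z_j$ normalises. The features are then $k$-wise independent for $\omega_1$ and independent for the other classes. For all small $\tau>0$, we have $f=1$ exactly where all $L_j>0$, and NB misclassifies exactly the points with $f\rho<0$. The loss at each such point tends to $|r|$ as $\tau\to0$.

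**Proof.** By (2), $p_1$ is a $k$-wise independent pmf with $\hat p_1=p_0$. For $j\ge2$, $p_j$ is a product because $L_j$ is affine. Since $L_j$ has mean zero, $Z_j=1+O(\tau^2)$. Thus $\log(\hat p_1/\hat p_j)=\tau L_j+O(\tau^2)$, which identifies $f$.

For every $j\ge2$, $p_1-p_j\to\epsilon\rho$ as $\tau\to0$. So, for small $\tau$, class $\omega_1$ is strictly the best where $\rho>0$ and strictly the worst where $\rho<0$. NB ranks the other classes correctly. This identifies the misclassified points, and their losses tend to $\epsilon|\rho|/c=|r|$. ∎

### C. An example with three features

Table I gives a problem with two equiprobable classes. For $\omega_2$ the features are independent, each equal to 1 with probability 0.4. For $\omega_1$ they are unbiased and pairwise independent. Every $Q$ statistic is zero, yet NB misclassifies the six points with $|\mathbf x|\in\{1,2\}$, and $\Delta E=0.153$.

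TABLE I. Six misclassified points out of eight

| Number of ones | Points | $p_1$ | $\hat p_1$ | $p_2=\hat p_2$ | Bayes | NB |
|---|---|---|---|---|---|---|
| 0 | 1 | 0.05 | 0.125 | 0.216 | $\omega_2$ | $\omega_2$ |
| 1 | 3 | 0.20 | 0.125 | 0.144 | $\omega_1$ | $\omega_2$ |
| 2 | 3 | 0.05 | 0.125 | 0.096 | $\omega_2$ | $\omega_1$ |
| 3 | 1 | 0.20 | 0.125 | 0.064 | $\omega_1$ | $\omega_1$ |

### D. A tight bound on the number of misclassified points

Define

$$R(n,j)=\sum_{i=0}^{j}\binom{n-1}{\lfloor i/2\rfloor},\tag{5}$$

with $R(n,j)=0$ for $j<0$. Pascal's rule gives the usual form of Rao's numbers,

$$R(n,2t)=\sum_{i=0}^t\binom ni,\qquad R(n,2t+1)=2\sum_{i=0}^t\binom{n-1}i .\tag{6}$$

We need the standard dimension argument behind Rao's bound, also used in [1].

**Lemma 3.** Let $0\le j\le n$, and let $S\subset\{0,1\}^n$ have fewer than $R(n,j)$ points. There is a polynomial $g$ of degree at most $j$ which is nonnegative on the cube, zero on $S$, and positive at some point of the cube.

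**Proof.** Let $j=2t$. By (6), the polynomial functions of degree at most $t$ form a space of dimension greater than $|S|$. Some nonzero $h$ in this space vanishes on $S$, and we take $g=h^2$.

Let $j=2t+1$. One of the faces $x_n=0$ and $x_n=1$ contains fewer than $\sum_{i\le t}\binom{n-1}{i}$ points of $S$. Find $h(x_1,\dots,x_{n-1})$ for these points as before, and multiply $h^2$ by the indicator of the face. ∎

**Theorem 1.** Consider two classes with arbitrary priors and $n$ binary features that are $k$-wise independent for each class, $1\le k<n$. Then NB misclassifies at most $2^n-R(n,k-1)$ points.

**Proof.** Let $S$ be the set of points that are not misclassified, and suppose that $|S|<R(n,k-1)$. Take $g$ of degree at most $k-1$ from Lemma 3. By Lemma 1, $rL_2<0$ outside $S$, so

$$\sum_{\mathbf x}r(\mathbf x)L_2(\mathbf x)g(\mathbf x)<0 .$$

But $L_2g$ has degree at most $k$, so the sum is zero by (2). ∎

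The proof uses only that $r$ is $k$-orthogonal. For equal priors and $k=2$, it therefore suffices that the two classes have equal pairwise covariances.

For $n=2$ and $k=1$ the bound is 3, with no independence assumption. It is remarked in [8] that four errors become possible when both classes are dependent. Theorem 1 shows that they do not.

**Theorem 2.** For all $1\le k<n$ there is a problem with two equiprobable classes on which NB misclassifies exactly $2^n-R(n,k-1)$ points. Its features are $k$-wise independent for $\omega_1$ and independent for $\omega_2$.

**Proof.** Put $a=\lfloor k/2\rfloor$, $b=\lceil k/2\rceil$ and $\theta=\lfloor(n-1)/2\rfloor$, so that $a\le\theta\le n-b-1$. Define

$$L_2(\mathbf x)=|\mathbf x|-\theta-\tfrac12,\qquad \rho(\mathbf x)=(-1)^{|\mathbf x|+a}\prod_{\substack{j=a\\ j\ne\theta}}^{n-b-1}\left(j+\tfrac12-|\mathbf x|\right).\tag{7}$$

The product has $n-k-1$ factors, so $\rho$ is $k$-orthogonal. Neither function has a zero on the cube. Let $p_0$ be the product pmf in which each feature equals 1 with probability $(\theta+\frac12)/n$. Then $L_2$ has mean zero, and Lemma 2 gives a problem on which NB is right exactly where $\rho L_2>0$. We have

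$$\rho L_2=-(-1)^{|\mathbf x|+a}\prod_{j=a}^{n-b-1}\left(j+\tfrac12-|\mathbf x|\right).$$

There are three cases.

- If $a\le|\mathbf x|\le n-b$, exactly $|\mathbf x|-a$ factors are negative, so $\rho L_2<0$.
- If $|\mathbf x|<a$, no factor is negative, and $\rho L_2>0$ exactly when $a-|\mathbf x|$ is odd.
- If $|\mathbf x|>n-b$, all factors are negative, and $\rho L_2>0$ exactly when $|\mathbf x|-(n-b)$ is odd.

By Pascal's rule, the second case contributes

$$\binom n{a-1}+\binom n{a-3}+\dots=\sum_{i<a}\binom{n-1}i$$

correct points. The third contributes $\sum_{i<b}\binom{n-1}i$ in the same way. By (5), the total is $R(n,k-1)$. ∎

Thus, for every $n\ge3$, NB can be wrong everywhere except at the all-zeros and all-ones vectors, while the dependency measures $I_{\max}$, $I_{\text{mean}}$ and $Q^{\text{diff}}_{\max}$ studied in [8] are all zero.

As in [8], the count leads to a bound on the excess error. The $(n-1)$-orthogonal functions are the multiples of $\chi$. Under $(n-1)$-wise independence, the dependency in class $\omega_j$ is therefore described by one number $D_j$, with $p_j-\hat p_j=D_j\chi$. For $n=2$ this number is the covariance.

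**Corollary 1.** For two equiprobable classes and $n\ge2$ features that are $(n-1)$-wise independent for each class,

$$\Delta E\le\frac12\left[2^{n-1}+\binom{n-1}{\lfloor(n-1)/2\rfloor}\right]|D_1-D_2| .\tag{8}$$

The constant is the best possible, even when $D_2=0$.

**Proof.** Since $R(n,n-1)=2^{n-1}$, the bracket equals $2^n-R(n,n-2)$. By Lemma 1, each misclassified point costs at most $|r|=|D_1-D_2|/2$, so Theorem 1 gives (8). The problems of Theorem 2 approach equality as $\tau\to0$. ∎

## III. Three or more classes

### A. Two simple examples

A third class already defeats the bound of 3 for two features. Take equal priors, and let $p_1$ assign $0.45,0.05,0.05,0.45$ to $00,01,10,11$. Let the features be independent for $\omega_2$ and $\omega_3$, each equal to 1 with probability $1/3$ and $2/3$, respectively. NB chooses $\omega_1$ exactly at $01$ and $10$. The Bayes classifier chooses it exactly at $00$ and $11$, so all four points are misclassified.

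If two of three classes may be dependent, even $(n-1)$-wise independence guarantees nothing. Let $n\ge2$, and let $p_0$ be the product pmf with all marginals $1/(2n)$. Let $q_\tau$ be the pmf proportional to $p_0e^{-\tau(|\mathbf x|-1/2)}$. Take equal priors and

$$p_1=p_0,\qquad p_2=q_{2\tau}-\epsilon\chi,\qquad p_3=q_\tau+\epsilon\chi ,$$

choosing first $\epsilon$ and then $\tau$ small. As in Lemma 2, NB chooses $\omega_2$ at the all-zeros vector and $\omega_1$ elsewhere. The Bayes classifier chooses $\omega_3$ for even $|\mathbf x|$ and $\omega_2$ for odd $|\mathbf x|$.

We therefore keep the restriction of [8] that only $\omega_1$ is dependent, and ask how much independence in that class restores a guarantee.

### B. Polynomials and intersections of two halfspaces

With three classes, NB chooses $\omega_1$ on an intersection $F$ of two halfspaces. To apply Lemma 2, we need a $k$-orthogonal function that is negative throughout $F$ and positive throughout its complement.

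Sherstov's theorem [13] yields such a function for $k=\Omega(n)$, except that it may have zeros. This is not enough, since by Lemma 1 NB is right wherever the residual vanishes. Functions with well-spread values have been constructed for sign-rank bounds, with $k=\Omega(\log n)$ for two majorities [3]. More recently, the dimension complexity of intersections of two halfspaces on the cube was shown to be $2^{\Omega(\sqrt n)}$ [2]. We need linear $k$ and no zeros at all.

The proof follows the plan of [13], which reduces the cube to a grid of integers. The geometric nodes and weights in Lemma 4 come from Newman [10] and Sherstov [12]. The random weights and the matching of moments in Lemma 5 come from [13], and averaging over vectors of equal weight from [9]. What we add is control of the zeros: we force the polynomial to vanish on the grid, and then propagate this to the whole cube.

Fix $k\ge1$ and put $z_i=121^i$ for $i=0,\dots,k$. Call the $2k+2$ numbers $\pm z_i$ *nodes*.

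**Lemma 4.** Let $H(s,t)$ be a polynomial of degree at most $k$ in each variable. Suppose that $H\ge0$ at all pairs of positive nodes and $H\le0$ at all other pairs of nodes. Then $H$ is the zero polynomial.

**Proof.** Let

$$W(z)=\prod_{i=0}^k(z^2-z_i^2),\qquad G(z)=\prod_{j=0}^{k-1}(z-11z_j).$$

If $h$ has degree at most $k$, then $Gh$ has degree at most $2k$. Its divided difference over the nodes, $\sum_zG(z)h(z)/W'(z)$, is therefore zero. Since $W'$ is odd, this reads

$$\sum_i\alpha_ih(z_i)=\sum_i\beta_ih(-z_i),\qquad \alpha_i=\frac{G(z_i)}{W'(z_i)},\quad \beta_i=\frac{G(-z_i)}{W'(z_i)}.\tag{9}$$

Both $G(z_i)$ and $W'(z_i)$ have sign $(-1)^{k-i}$, so $\alpha_i>0$. For fixed $i$, the ratios $z_i/(11z_j)$ are distinct odd powers of 11. Hence

$$\frac{|\beta_i|}{\alpha_i}=\prod_{j=0}^{k-1}\frac{z_i+11z_j}{|z_i-11z_j|}\le\prod_{l=1,3,5,\dots}\left(\frac{1+11^{-l}}{1-11^{-l}}\right)^2<1.44\times1.01<\frac32 .$$

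Write $S_\pm(h)=\sum_i\alpha_i|h(\pm z_i)|$. Suppose that $h$ does not change sign among the positive nodes, nor among the negative nodes (zeros are allowed). Applying (9) to $h(z)$ and to $h(-z)$ gives

$$S_+(h)\le\tfrac32S_-(h),\qquad S_-(h)\le\tfrac32S_+(h).\tag{10}$$

Now define two polynomials of degree at most $k$,

$$A(t)=\sum_i\alpha_iH(z_i,t),\qquad B(t)=-\sum_i\alpha_iH(-z_i,t).$$

At each node $t$ we have $B(t)\ge0$ and $tA(t)\ge0$. Applying (10) to $H(\cdot,t)$ gives

$$\tfrac23B(t)\le|A(t)|\le\tfrac32B(t).\tag{11}$$

Thus $C=\frac32B+A$ is nonnegative at all nodes. It is at least $\frac{13}6B$ at the positive nodes and at most $\frac56B$ at the negative ones. Applying (10) to $C$ and then to $B$,

$$\tfrac{13}6S_+(B)\le S_+(C)\le\tfrac32S_-(C)\le\tfrac54S_-(B)\le\tfrac{15}8S_+(B).$$

As $\frac{13}{6}>\frac{15}{8}$, we get $S_+(B)=0$. By (10) and (11), both $A$ and $B$ vanish at every node. There each is a sum of terms of one sign, so $H$ vanishes at every pair of nodes. There are more than $k$ nodes, hence $H=0$. ∎

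**Lemma 5.** Let $M=121^k$ and $J=\{-M,-M+1,\dots,kM\}$. There are an integer-valued affine function $\ell$ on $\{0,1\}^{82k}$ and pmfs $\mu_s$, $s\in J$, with the following properties.

(a) The support of $\mu_s$ is exactly the level set $\{\ell=s\}$.

(b) If $P$ is a polynomial of degree at most $k$, its mean under $\mu_s$ agrees on $J$ with a polynomial in $s$ of degree at most $k$.

(c) If such a $P$ changes sign on no level set of $\ell$, and vanishes wherever $\ell\in J$, then it vanishes on the whole cube.

**Proof.** Split the variables into $\mathbf u\in\{0,1\}^m$ and $\mathbf v\in\{0,1\}^{42k}$, where $m=40k$.

*Choice of weights.* Draw $w_0,\dots,w_m$ independently and uniformly from $\{0,\dots,M-1\}$. Put $w(\mathbf u)=w_0+\sum_{i\ge1}w_iu_i$. For each residue $s$ modulo $M$, let

$$\varphi_s(\mathbf u)=M\cdot\mathbf 1[w(\mathbf u)\equiv s \ (\mathrm{mod}\ M)]-1 .$$

For $\mathbf u\ne\mathbf u'$, the residues of $w(\mathbf u)$ and $w(\mathbf u')$ are independent and uniform. Indeed, their difference contains some $w_i$ with coefficient $\pm1$ and does not contain $w_0$. For fixed $s$, the values $\varphi_s(\mathbf u)$ are therefore uncorrelated, with mean zero and variance $M-1$.

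Write $\chi_T(\mathbf u)=(-1)^{\sum_{i\in T}u_i}$. Each Fourier coefficient $\hat\varphi_s(T)=2^{-m}\sum_{\mathbf u}\varphi_s(\mathbf u)\chi_T(\mathbf u)$ then has mean square at most $M2^{-m}$. The number $\Lambda$ of sets with $|T|\le2k$ is at most $(em/2k)^{2k}=(20e)^{2k}$. We can fix weights for which

$$\sum_{s\bmod M}\ \sum_{|T|\le2k}\hat\varphi_s(T)^2\le\Lambda M^22^{-m}.$$

By the Cauchy–Schwarz inequality, for every $s$,

$$\sum_{|T|\le2k}|\hat\varphi_s(T)|\le\Lambda M2^{-m/2}\le\left(\frac{121\,(20e)^2}{2^{20}}\right)^k<\frac12 .\tag{12}$$

*Matching of moments.* Fix $s$. Let $K$ be the matrix with entries $\hat\varphi_s(T\triangle T')$, indexed by sets of size at most $k$. By (12), its operator norm on $\ell_1$ is less than $1/2$. Let $\delta$ be the unit vector at the empty set. The system $(I+K)\gamma=\delta$ has a solution with $\|\gamma-\delta\|_1\le\sum_{j\ge1}\|K\|^j<1$. Consequently $\sum_T\gamma_T\chi_T$ is positive everywhere. Define

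$$\nu_s(\mathbf u)=2^{-m}\bigl(1+\varphi_s(\mathbf u)\bigr)\sum_{|T|\le k}\gamma_T\chi_T(\mathbf u).$$

The system says that $\sum_{\mathbf u}\nu_s(\mathbf u)\chi_T(\mathbf u)=\delta_T$ for $|T|\le k$. So $\nu_s$ is a pmf under which every polynomial of degree at most $k$ has the same mean as under the uniform pmf. Its support is exactly $\{\mathbf u:w(\mathbf u)\equiv s\}$.

*The affine function.* Put

$$\ell(\mathbf u,\mathbf v)=w(\mathbf u)+M(k-|\mathbf v|).$$

For $s\in J$, define $\mu_s$ by drawing $\mathbf u$ from $\nu_s$, and then $\mathbf v$ uniformly among the vectors with

$$|\mathbf v|=k+\frac{w(\mathbf u)-s}{M}.\tag{13}$$

Since $0\le w(\mathbf u)<(m+1)M$, the right-hand side is an integer between $0$ and $m+k+1\le42k$. Thus $\mu_s$ is well defined and (a) holds.

The mean of a product of $j$ distinct variables $v_i$ over the vectors with $|\mathbf v|=t$ is $\binom tj/\binom{42k}j$, a polynomial of degree $j$ in $t$. Averaging $P$ over these vectors therefore gives a polynomial $\bar P(\mathbf u,t)$ of total degree at most $k$. Substituting (13) for $t$ gives a polynomial in $(\mathbf u,s)$ of total degree at most $k$. Its mean under $\nu_s$ equals its mean over uniform $\mathbf u$, which proves (b).

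For (c), fix any $\mathbf u$. At least $k+1$ members of $J$ are congruent to $w(\mathbf u)$ modulo $M$. Through (13) they give $k+1$ roots of $\bar P(\mathbf u,\cdot)$, so this polynomial is zero. For every $t$, the values $P(\mathbf u,\mathbf v)$ with $|\mathbf v|=t$ thus have one sign and mean zero. Hence they all vanish. ∎

**Theorem 3.** For every $k\ge1$ there is an intersection $F$ of two halfspaces in $\{0,1\}^{164k}$ with the following property. Any polynomial of degree at most $k$ that is nonnegative on $F$ and nonpositive outside $F$ vanishes on the whole cube.

**Proof.** Write $\mathbf x=(\mathbf y,\mathbf y')$ with two blocks of length $82k$, and let

$$F=\{\ell(\mathbf y)>0\}\cap\{\ell(\mathbf y')>0\}.$$

Let $P$ be a polynomial as in the statement. For $s,t\in J$, let $H(s,t)$ be its mean under $\mu_s\times\mu_t$. Applying Lemma 5(b) to the two factors of each monomial shows that $H$ is a polynomial of degree at most $k$ in each variable. All nodes lie in $J$, and by Lemma 5(a), $H$ has the signs required in Lemma 4. Thus $H=0$.

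For $s,t\in J$, the polynomial $P$ has one sign on $\{\ell(\mathbf y)=s,\ \ell(\mathbf y')=t\}$. Every point of this set has positive probability under $\mu_s\times\mu_t$. So $P$ vanishes whenever both $\ell(\mathbf y)$ and $\ell(\mathbf y')$ lie in $J$.

Fix $\mathbf y'$ with $\ell(\mathbf y')\in J$. Lemma 5(c) gives $P(\mathbf y,\mathbf y')=0$ for all $\mathbf y$. Now fix an arbitrary $\mathbf y$ and apply Lemma 5(c) to $P(\mathbf y,\cdot)$. This gives $P=0$ everywhere. ∎

In the terminology of [1], Theorem 3 is a linear lower bound on the *weak* degree of $F$, whereas [13] bounds the *strong* degree. The weak degree is never larger and can be far smaller. For example, the conjunction of $x_1$ with the parity of the other features has weak degree 1 and strong degree at least $n-1$.

### C. A problem on which NB misclassifies every point

**Theorem 4.** Let $c\ge3$, $k\ge1$ and $n\ge164k$. There is a problem with $c$ equiprobable classes on which NB misclassifies all $2^n$ points. Its features are $k$-wise independent for $\omega_1$ and independent for every other class.

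**Proof.** We use Stiemke's lemma [14]: if a subspace of $\mathbb R^N$ contains no nonzero nonnegative vector, then its orthogonal complement contains a strictly positive vector.

First let $n=164k$. Put $\sigma=1$ on the set $F$ of Theorem 3 and $\sigma=-1$ elsewhere. By that theorem, the lemma applies to the subspace $\{\sigma P:\deg P\le k\}$ and gives a strictly positive vector $\lambda$. The function $\rho=-\sigma\lambda$ is $k$-orthogonal, and $\sigma\rho<0$ everywhere.

Take $L_2=\ell(\mathbf y)-\frac12$ and $L_3=\dots=L_c=\ell(\mathbf y')-\frac12$. By Lemma 5(a), $\ell-\frac12$ takes both signs on $\{0,1\}^{82k}$. It therefore vanishes at some point of $(0,1)^{82k}$. Use the coordinates of that point as the marginals of $p_0$ in both blocks. Every $L_j$ then has mean zero. Lemma 2 gives a problem with $f=\sigma$, on which every point is misclassified.

For larger $n$, append unbiased features that are independent of one another, of the other features and of the class. They change neither classifier. ∎

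This also limits what can be said about the excess error. When only $\omega_1$ is dependent, Lemma 1 gives

$$\Delta E\le\pi_1\sum_{\mathbf x}|p_1(\mathbf x)-\hat p_1(\mathbf x)|.\tag{14}$$

For two features and two classes, the covariance bound of [8] is (14) improved by the factor $3/4$. The problems of Theorem 4 approach equality in (14) as $\tau\to0$. In their setting, no factor below 1 is valid.

### D. Bounds for any number of classes

Let $N(n,k,c)$ be the largest number of misclassified points when the features are $k$-wise independent for $\omega_1$ and independent for $\omega_2,\dots,\omega_c$. The priors are arbitrary.

**Theorem 5.** Let $1\le k<n$ and $c\ge2$.

(a) If $(c-1)\sum_{i<n-k}\binom ni<R(n,k)$, then $N(n,k,c)<2^n$. For fixed $\kappa>2/3$, this holds for all large $n$ if $k\ge\kappa n$ and $c=2^{o(n)}$.

(b) With an absolute constant $C_0$,

$$0\le N(n,k,c)-\bigl(2^n-R(n,k-1)\bigr)\le C_0\,2^n\left(\frac{\log_2c}{\sqrt n}\right)^{1/3}.\tag{15}$$

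**Proof.** (a) Suppose that every point is misclassified. By Lemma 1, $r>0$ on the union $U$ of the $c-1$ halfspaces $U_j=\{L_j<0\}$, and $r<0$ elsewhere.

Fix $j$, and recode the features so that $L_j$ is nondecreasing in each of them. If $U_j$ contained a point with at least $n-k$ ones, it would contain a subcube defined by fixing $k$ features. The indicator of that subcube has degree $k$, and $r>0$ on the subcube, contradicting (2). Hence $|U_j|\le\sum_{i<n-k}\binom ni$ for each $j$, and $|U|<R(n,k)$. Lemma 3, applied to $U$, gives $g$ of degree at most $k$ with $\sum rg<0$. This again contradicts (2).

For the asymptotic statement, let $h_2$ be the binary entropy. The left-hand side of the condition is at most $c\,2^{h_2(1/3)n}$. The right-hand side is at least $\binom n{\lfloor k/2\rfloor}\ge2^{h_2(\kappa/2)n-o(n)}$, and $h_2(\kappa/2)>h_2(1/3)$.

(b) The lower bound follows from the construction of Theorem 2, with $L_2=\dots=L_c$ in Lemma 2.

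For the upper bound we use a theorem of Kane [6, Corollary 4]. If each coordinate of a uniform point is flipped independently with probability $\eta$, then membership of an intersection of at most $c$ halfspaces changes with probability $O(\sqrt{\eta\log c})$.

For our $f$, this probability is $\frac12\sum_T\bigl(1-(1-2\eta)^{|T|}\bigr)\hat f(T)^2$. Taking $\eta=1/(2d)$, for an integer $d\ge1$, gives

$$\sum_{|T|>d}\hat f(T)^2=O\bigl(\sqrt{(\log c)/d}\bigr).$$

Let $h$ be the part of the Fourier expansion of $f$ of degree at most $d$. On the set $Z=\{fh\le0\}$ we have $(f-h)^2\ge1$. Parseval's identity then gives $|Z|=O\bigl(2^n\sqrt{(\log c)/d}\bigr)$.

Let $S$ be the set of points that are not misclassified. By Lemma 1, $rh<0$ outside $S\cup Z$. The proof of Theorem 1, with $h$ in place of $L_2$, gives $|S|+|Z|\ge R(n,k-d)$. This inequality is trivial when $d>k$. Each term of (5) is at most $2^n/\sqrt n$, so

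$$|S|\ge R(n,k-1)-2^n\cdot O\left(\frac d{\sqrt n}+\sqrt{\frac{\log c}{d}}\right).$$

Choosing $d=\lceil(n\log_2c)^{1/3}\rceil$ completes the proof. ∎

Let $\Phi$ be the standard normal distribution function. If $\log c=o(\sqrt n)$, then (6), (15) and the central limit theorem give, uniformly in $k$,

$$2^{-n}N(n,k,c)=\Phi\left(\frac{n-k}{\sqrt n}\right)+o(1).\tag{16}$$

In this range, adding independent classes can remove the last correct points, but it does not change the limiting fraction of misclassified points.

## IV. Conclusions

The bound of 3 misclassified points out of 4 is the first case of an exact formula. For two classes and $k$-wise independent binary features, $1\le k<n$, NB is right at no fewer than $R(n,k-1)$ points. This cannot be improved even if one class is fully independent.

With three classes and only one of them dependent, NB can be wrong everywhere when $k\le n/164$. It must be right somewhere once $k$ exceeds $(2/3+o(1))n$. We have not determined the constant between these values.

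These results concern worst-case decisions. The general constructions use classes that are close to one another, so the excess error can be small even when every point is misclassified. They show how few optimal decisions a check of dependency on small groups of features can guarantee by itself.
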